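# Probability functions and finitely determined paintboxes for edge-exchangeable graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Networks of messages, calls and transactions are recorded one interaction at a time, and models for them are judged largely by how they scale. Real networks are typically sparse, with the number of distinct edges growing like a power, between 1 and 2, of the number of vertices. Edge-exchangeable models can reproduce this behavior [1–3].

Cai, Campbell, and Broderick [4, 5] give two tools for studying such models. The *graph paintbox* represents every edge-exchangeable sequence. The *exchangeable vertex probability function* (EVPF) singles out the sequences whose probabilities depend only on degrees, among them the *graph frequency models*. Both tools describe the whole infinite sequence, and power laws depend on the smallest weights in the paintbox. One might therefore expect a bounded number of edges to say nothing about them. We ask: **how much of the infinite sequence can the law of its first $N$ edges determine, and does having a probability function change the answer?**

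The closest earlier work concerns dense graphs. Lovász and Szegedy [6] studied graphons determined by finitely many subgraph densities. Cooper, Král', and Martins [7] showed that every graphon sits inside such a graphon. Král', Lovász, Noel, and Sosnovec [8] showed that it can occupy a $1-\varepsilon$ fraction, and that the forcing family must then depend on $\varepsilon$. These theorems do not apply to paintboxes, which are countable weighted graphs with no smallest scale. Levin and Chandrasekaran [9] obtain paintboxes as limits of weighted graphs, described by all of their homomorphism numbers. We know of no earlier treatment of our question for edge-exchangeable graphs.

In this paper, we show that there is an absolute constant $N$ for which the law of the first $N$ edges can force a sparse power law, in expectation, with any exponent in $(1,2)$. Frequency models cannot do this. Four edges decide whether a sequence has an EVPF, but no number of edges determines a frequency model with infinitely many vertices. This flexibility is fragile: every nonrandom paintbox with an EVPF becomes determined by an absolute number of edges once we add auxiliary edges of arbitrarily small total probability $\varepsilon$. For general nonrandom paintboxes no absolute number suffices. The worst-case number is exactly of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

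We borrow from [6–8] the use of sums of squares to impose identities, and from [7] the idea of storing an object in the digits of one real number. Our lower bound is a quantitative perturbation argument in the tradition of [8, 11]. The four-edge criterion is analogous to the four-cycle criterion for quasirandomness [10].

Sections 2–4 state and explain the results. Complete proofs are in the appendices.

## 2 Finite determination

As in [4], $G_n$ is the loopless multigraph formed by the first $n$ edges. Edges are labeled, and each vertex is recorded as the set of labels of its edges. For example,

$$A=\{\{1,2\},\{1,2\},\{3,4\},\{3,4\}\},\qquad C=\{\{1,2\},\{2,3\},\{3,4\},\{1,4\}\}$$

are a pair of disjoint double edges and a four-cycle.

Only the measures of the paintbox sets and their intersections matter. We therefore record a paintbox $Q$ as a countable set of *regular vertices* together with nonnegative weights. There is a weight $q_{xy}=q_{yx}$ for each pair, with $q_{xx}=0$, a weight $q_{x*}$ for joining $x$ to dust, and a weight $q_{**}$ for joining dust to dust. Each degree $d_x=\sum_y q_{xy}+q_{x*}$ is positive. The total weight, or *mass*, $|Q|$ is positive and finite.

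Edges are drawn independently with probability proportional to their weights, and each $*$ becomes a fresh vertex. By the paintbox theorem [4, Theorem 3.2] (see also [2, 5]), every infinitely edge-exchangeable sequence arises in this way from a random paintbox. Below, paintboxes are nonrandom unless we say otherwise.

**Definition 2.1.** An infinitely edge-exchangeable sequence is *$N$-determined* if every infinitely edge-exchangeable sequence with the same law of $G_N$ has the same law. A paintbox is $N$-determined if its sequence is.

The competing sequences may come from random paintboxes and may have dust. Little is lost by studying nonrandom paintboxes, because an $N$-determined law is always a finite mixture of them. Indeed, the mean of a bounded random vector in finite dimensions is a finite convex combination of its values.

**Definition 2.2.** An *$\varepsilon$-extension* of $P$ is a paintbox obtained by adding new regular vertices and edges of total weight at most $\varepsilon|P|$, where each added edge has a new endpoint.

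Deleting the new vertices from the extended sequence removes a fraction at most $\varepsilon$ of the edges. What remains is exactly the sequence generated by $P$.

## 3 Determined paintboxes

We first describe how close an arbitrary paintbox is to a determined one.

**Theorem 3.1.** *There are positive constants $c_1,c_2,N_1$ such that, for every $N\ge N_1$:*

*(a) every paintbox has an $N$-determined $N^{-c_1N}$-extension;*

*(b) some finite paintbox has no $N$-determined $N^{-c_2N}$-extension.*

Equivalently, the least $N$ that serves all paintboxes at level $\varepsilon$ has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

Intuitively, the extension has two parts. A *beacon* is a small piece that one polynomial in the weights distinguishes exactly from the rest of the paintbox. Attached to it is an infinite path, whose weights decode a single real number into a description of $P$. The path can be made arbitrarily light, so the whole cost lies in the beacon.

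Let $v_n(P)$ and $e_n(P)$ be the expected numbers of vertices and of distinct edges in $G_n$. We write $\asymp$ for equality up to factors bounded independently of $n$.

**Corollary 3.2.** *If $\log n=O(v_n(P))$, there is an $N_1$-determined paintbox $P'$ with $v_n(P')\asymp v_n(P)$ and $e_n(P')\asymp e_n(P)$. In particular, for each $\gamma\in(1,2)$ there is a law for $G_{N_1}$ that belongs to exactly one infinitely edge-exchangeable law, and under that law $v_n\to\infty$ and $e_n\asymp v_n^{\gamma}$.*

## 4 Frequency models and probability functions

A *frequency model* has possibly random summable weights $w_i\in[0,1)$, at least two of them positive, and $q_{ij}=w_iw_j$. The graph $G_n$ has an *EVPF* if $\Pr(G_n=H)/\kappa(H)$ depends only on the multiset of degrees of $H$. Here $\kappa(H)$ is the number of distinct orderings of the sets in $H$. A sequence has an EVPF if every $G_n$ does.

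Frequency models have EVPFs. The converse in [4, Theorem 4.2] needs stars to be admitted as limiting frequency models, and we do not use it. Although the EVPF imposes conditions at every $n$, all of them follow from $n=4$.

**Theorem 4.1.** *An infinitely edge-exchangeable sequence has an EVPF iff $G_4$ does. It always satisfies*

$$\Pr(G_4=C)\le 4\Pr(G_4=A),$$

*and a sequence without dust has an EVPF iff equality holds. There is a sequence for which $G_1,G_2,G_3$ have EVPFs and $G_4$ does not.*

Four edges thus identify the class. No number of edges identifies a frequency model with infinitely many vertices, or even shows that it has infinitely many.

**Theorem 4.2.** *For every frequency model and every $N$, some frequency model with a bounded number of positive weights has the same law of $G_N$. Hence a frequency model with infinitely many positive weights is not $N$-determined for any $N$.*

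The equality in Theorem 4.1 has a second consequence. It yields a polynomial identity that holds throughout the paintbox, so any small piece violating the identity serves as a beacon.

**Theorem 4.3.** *There is an absolute constant $N_0$ such that every paintbox whose sequence has an EVPF has an $N_0$-determined $\varepsilon$-extension for every $\varepsilon>0$. The added edges contribute $O(\log n)$ to the expected number of distinct edges of $G_n$.*

By Theorem 3.1(b), this fails for general paintboxes.

## 5 Conclusions and future directions

A bounded number of edges can determine the scaling of an edge-exchangeable graph. A probability function changes the picture in both directions: infinite frequency models are never finitely determined, yet they lie arbitrarily close to paintboxes determined by $N_0$ edges.

These results concern exact laws, and do not say that a power law can be estimated from one sample of $N$ edges. We have not optimized the constants. It would be interesting to find the least $N$ that can force a sparse power law, and to characterize the paintboxes for which $N$ stays bounded as $\varepsilon\to0$.

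## Appendix A: Sampling probabilities and polynomial identities

### A.1 Embedding weights

Let $H$ have $k$ labeled edges and no isolated vertices. Let $\operatorname{aut}(H)$ count the vertex permutations that fix every edge, so that $\kappa(H)=|V(H)|!/\operatorname{aut}(H)$. Define

$$I(H,Q)=|Q|^k\operatorname{aut}(H)\Pr\nolimits_Q(G_k=H).$$

This is a sum over placements of the vertices of $H$ at distinct regular vertices, where vertices of degree one may instead be placed on dust. Each placement contributes the product of its edge weights, with $2q_{**}$ for an edge placed entirely on dust. For a random $Q$ of mass one, $G_k$ has an EVPF iff $\mathbb E I(H,Q)$ depends only on the degrees of $H$.

The product $I(H_1,Q)I(H_2,Q)$ is the sum of $I(H,Q)$ over all gluings $H$ of $H_1$ to $H_2$ along partial matchings of their vertices. Every nonempty gluing has fewer components than the disjoint union. By induction, the values $I(H,Q)$ for *connected* $H$ with at most $N$ edges determine the law of $G_N$ under $Q$.

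### A.2 Statistics

A *term* is a product of factors $q_{xy}$, $d_x$ and $1[x=y]$, with some variables summed over the regular vertices. We require each summed variable to occur in at least two factors of type $q$ or $d$. The *order* of a term is its number of such factors. A *statistic* is a finite linear combination of terms, and its order is their largest order. It is *closed* if it has no free variables.

**Lemma A.1.** *Suppose that every paintbox $Q$ with $|Q|=|P|$ that agrees with $P$ on all closed statistics of order at most $N/2$ is isomorphic to $P$. Then $P$ is $N$-determined.*

*Proof.* Terms are homogeneous, so we may take all masses to be one. Given a closed term of order $k$, assign the edges $1,\dots,k$ to its $q$ and $d$ factors. Count the assignments of its variables to vertices of $G_k$ under which the equalities hold, the edge assigned to $q_{xy}$ is $\{x,y\}$, and the edge assigned to $d_x$ contains $x$. Each variable lies in two edges, so no dust vertex is used. The term is therefore the expectation of this count.

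Now let a random $Q$ give the same law of $G_N$ as $P$. For closed $S$ of order at most $N/2$, the statistic $(S-S(P))^2$ has order at most $N$. Hence $\mathbb E(S(Q)-S(P))^2=0$. These statistics span a finite-dimensional space, so almost surely $Q$ agrees with $P$ on all of them. ∎

When $P$ and $Q$ agree on closed statistics of sufficiently high order, we can use two rules.

**Transfer.** If a statistic $F(x_1,\dots,x_j)$ of order $L$ vanishes identically on $P$, then it does so on $Q$. To see this, use the closed statistic $\sum F^2\prod_i d_{x_i}^2$, of order at most $2L+2j$. An implication "if $F\neq0$ then $F'=0$" transfers as the identity $FF'=0$. Denominators that are nonzero under the hypothesis can be cleared.

**Naming.** Suppose a statistic $\nu(x)$ equals $1[x=b]$ on $P$. After multiplying by $d_x^2$ and a constant, we may sum it over $x$. The identities $\nu^2=\nu$ and $\sum_x\nu(x)=1$ transfer, so $\nu$ is the indicator of a single vertex of $Q$, which we also call $b$. We may then use $b$ in statistics, reading $F(b,\dots)$ as $\sum_x\nu(x)F(x,\dots)$.

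## Appendix B: Forcing a paintbox from a beacon

An *attachment* to a paintbox $B$ adds new regular vertices, and edges between regular vertices, so that each added edge has a new endpoint and no new vertex lies in a triangle.

A *beacon of size $\ell$* for $B$ consists of a statistic $\rho(x)$ of order at most $\ell$, a set $\Gamma$ of at most $\ell$ vertices of $B$, and a vertex $r\in\Gamma$. We require that the edges of $B$ meeting $\Gamma$ have at most $\ell$ distinct weights. We also require that, after any attachment, $\rho$ vanishes outside $\Gamma$ and $\rho(r)\ne0$.

**Proposition B.1.** *There is an absolute constant $K$ with the following property. If $|B|\le3/2$ and $B$ has a beacon of size $\ell$, then for all small $\eta>0$ some attachment to $B$ gives a $K\ell$-determined paintbox $P'$. The added edges can be split into groups indexed by $t\ge0$, where group $t$ has at most $K$ edges, each of weight at most $K\eta2^{-t}$.*

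Consequently the added mass is $O(\eta)$, and the added edges contribute $O(\log n)$ to $e_n$.

### B.1 A decoder

Consider states $z=(X,\bar X,D_1,D_2,D_3,\lambda,Y_1,Y_2,Y_3)\in[0,\infty)^9$. Write $z\to z'$ if

$$X'+\bar X'=1,\qquad D_1',D_2',D_3',\lambda'\in\{0,1\},$$

$$32X=2D_1'+4D_2'+8D_3'+16\lambda'+X',\qquad Y'=\tfrac12\big((1-\lambda)Y+D'\big).$$

These are polynomial equations. Each $z$ has at most one successor. Indeed, $X'\in[0,1]$, so at most one even integer can equal $32X-X'$, and that integer determines $D'$ and $\lambda'$.

Any sequence of bits $(D_t,\lambda_t)_{t\ge1}$ occurs along an orbit $z_0\to z_1\to\cdots$ in $[0,1]^9$. To construct it, put $D_0=Y_0=0$, $\lambda_0=0$, and

$$X_t=\sum_{u>t}32^{t-u}\,(2D_{u,1}+4D_{u,2}+8D_{u,3}+16\lambda_u).$$

Call $t$ an *output time* if $\lambda_t=1$. We can make the values of $Y$ at the output times run through any prescribed sequence of triples of dyadic rationals in $[0,1)$. For each triple, feed in its binary digits, least significant first and padded to a common length of at least two, and set $\lambda=1$ at the last step. No two output times are then consecutive.

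### B.2 The attachment

List the vertices of $B$ as $u_1=r,u_2,\dots$, a finite or infinite sequence. Take $\eta<1/4$ smaller than every positive weight meeting $\Gamma$. For $i\ne j$, let $\tilde p_{ij}$ be the weight of $u_iu_j$. Let $\tilde p_{ii}$ be the degree of $u_i$ in $B$, plus $\eta2^{-i}+\eta1[i=1]$. This will be its degree in $P'$. All these numbers are less than 2.

Choose an orbit $(z_t)$ whose outputs are exactly the triples $(2^{-i},2^{-j},V)$ with $V\in[0,1)$ dyadic and $2V\le\tilde p_{ij}$.

The new vertices are an *anchor* $o$, *handles* $h_i$, *cells* $m_t$ for $t\ge0$, and 35 *ports*. The ports are $a$, $b$, and, for each class $\pi\in\mathbb Z/3$, the vertices $c_\pi,c'_\pi,f_{\pi,1},\dots,f_{\pi,9}$. Put $\eta_t=\eta2^{-t}$. In the following table, $\pi=t\bmod3$.

| Edges | Weights |
|---|---|
| $o$ to $r$ and to the 35 ports | $\eta,2\eta,\dots,36\eta$ |
| $h_ia$ and $h_iu_i$ | $\eta2^{-i}$ |
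| $m_0b$ | $\eta$ |
| $m_tc_\pi$ and $m_tm_{t+1}$ | $\eta_t$ |
| $m_tf_{\pi,k}$ | $\eta_tz_{t,k}$ |
| $m_th_i$ and $m_th_j$, if $t$ outputs $(2^{-i},2^{-j},V)$ | $\eta_t$ and $2\eta_t$, added if $i=j$ |
| $m_tc'_\pi$, at the same times | $\eta_t(\tilde p_{ij}-2V)$ |

Adjacent cells use different ports, and they never both meet a handle. With this, the table shows that the neighbors of each new vertex are pairwise nonadjacent. So we have an attachment, and its weights have the stated form.

### B.3 Proof of Proposition B.1

Let $Q$ have the same mass as $P'$ and agree with it on closed statistics of order at most $K\ell/2$. We use a fixed list of identities. Each has bounded order in terms of the named vertices, and each name has order $O(\ell)$. An absolute constant $K$ therefore suffices for all the transfers below.

**Names.** Among the edges of $P'$ meeting $\Gamma$, only $ro$ has weight $\eta$. Choose a polynomial $\chi$ of degree at most $2\ell+1$ with $\chi(\eta)=1$ that vanishes at 0 and at all the other weights meeting $\Gamma$. Then $\sum_zd_z^2\rho(z)\chi(q_{zx})$ is a nonzero multiple of $1[x=o]$, which names $o$.

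Polynomials in $q_{ox}$ now name $r$ and the ports, and $q_{xb}1[x\ne o]/\eta$ names $m_0$. Weights between named vertices are the same in $Q$ as in $P'$. Define

$$\alpha(x)=1[x\ne o]\,q_{xa}/\eta,\qquad s_\pi(x)=1[x\ne o]\,q_{xc_\pi},\qquad s=s_0+s_1+s_2.$$

When $s_\pi(x)\ne0$, let $Z_\pi(x)$ be the state with coordinates $q_{xf_{\pi,k}}/s_\pi(x)$. We write $\lambda(x)$ and $Y_k(x)$ for its corresponding coordinates.

**Cells.** In $P'$, whenever $s_\pi(x)\neq0$,

$$\sum_yq_{xy}s_{\pi+1}(y)=s_\pi(x)^2/2.$$

Also, whenever $s_\pi(x)q_{xy}s_{\pi+1}(y)\ne0$,

$$q_{xy}=s_\pi(x),\qquad s_{\pi+1}(y)=s_\pi(x)/2,\qquad Z_\pi(x)\to Z_{\pi+1}(y).$$

These statements transfer. Weights in $Q$ are nonnegative, so successor states are unique. Starting from $m_0$, induction gives vertices $m_t$ of $Q$ with

$$s_\pi(m_t)=\eta_t,\qquad Z_\pi(m_t)=z_t,\qquad q_{m_tm_{t+1}}=\eta_t\qquad(\pi=t\bmod 3).$$

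**Handles.** Let $\chi_1$ and $\chi_2$ be the polynomials of degree at most three whose values at $0,1,2,3$ are $(0,1,0,1)$ and $(0,0,1,1)$. Then $\chi_1+2\chi_2$ is the identity polynomial. For $s_\pi(x)\ne0$ and $k=1,2$, put

$$L_k(x,y)=\alpha(y)\,\chi_k\big(q_{xy}/s_\pi(x)\big).$$

In $P'$, and hence in $Q$,

$$\sum_yL_k(x,y)=\lambda(x)Y_k(x),\qquad L_k(x,y)\ne0\ \Rightarrow\ L_k(x,y)=\alpha(y)=Y_k(x).$$

Applying this at the output times shows that $\alpha$ takes every value $2^{-i}$ on $Q$. The closed statistic $\sum_y\alpha(y)^2$ equals $\sum_i4^{-i}$. So each value is taken at exactly one vertex $h_i$, and $\alpha$ vanishes elsewhere.

If $t$ outputs $(2^{-i},2^{-j},V)$, then $L_1(m_t,\cdot)$ is nonzero exactly at $h_i$, and $L_2(m_t,\cdot)$ exactly at $h_j$. Since $\chi_1+2\chi_2$ is the identity, the edges from $m_t$ to the handles have their prescribed weights.

**Vertices of $B$.** Put

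$$\beta(y,x)=\alpha(y)\,1[x\ne a]\,q_{xy}\prod_{k=1}^3\big(q_{xy}-ks(x)\big),\qquad w(x)=\sum_y\beta(y,x).$$

In $P'$, $\beta$ is nonzero exactly at the pairs $(h_i,u_i)$. Thus in $P'$, and hence in $Q$,

$$\sum_x\beta(y,x)=\eta^4\alpha(y)^5,\qquad \beta(y,x)\ne0\ \Rightarrow\ q_{xy}=\eta\alpha(y),\quad w(x)=\eta^4\alpha(y)^5.$$

Choose $u_i$ in $Q$ with $\beta(h_i,u_i)\ne0$. We may take $u_1=r$: the value $w(r)=\eta^42^{-5}$ transfers, and it forces $\beta(h_1,r)\ne0$.

**Weights of $B$.** Write $\tilde q(u,u')=q_{uu'}+1[u=u']d_u$. In $P'$, whenever

$$s_\pi(x)L_1(x,y)L_2(x,y')\beta(y,u)\beta(y',u')\ne0,$$

we have

$$\tilde q(u,u')=2Y_3(x)+q_{xc'_\pi}/s_\pi(x).$$

After transfer, each output $(2^{-i},2^{-j},V)$ gives $\tilde q(u_i,u_j)\ge2V$ in $Q$. Taking the supremum over $V$ gives $\tilde q(u_i,u_j)\ge\tilde p_{ij}$. The same identity then shows that each edge $m_tc'_\pi$ has at least its prescribed weight.

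**Conclusion.** We have mapped every vertex of $P'$ to a vertex of $Q$. Regard $\alpha,s_0,s_1,s_2,w$, and the indicators of the anchor and the ports, as labels. In $P'$, each vertex has exactly one nonzero label, and that label and its value identify the vertex. The product of two different labels vanishes on $P'$, hence on $Q$. Our map preserves the nonzero label, so it is injective.

Under this map no weight between regular vertices decreases. No degree decreases either. For the $u_i$ this was shown above, and the new vertices have no edges to dust in $P'$.

Equality of $\sum_xd_x^2$ now shows that the map is onto and preserves degrees. Equality of $\sum_{x,y}q_{xy}^2$ shows that it preserves the weights $q_{xy}$. The degrees and the mass then determine the dust weights. So $Q$ is isomorphic to $P'$, and Lemma A.1 applies. ∎

## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 3.1(a)

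An arbitrary paintbox can contain any finite pattern, so we cannot simply plant a distinctive one. We first build an approximate detector and then make it exact by a fixed-point argument. Take $|P|=1$ and an integer $k\ge100$, and put

$$\omega=(k/20)^{-k/13},\qquad \delta=\omega^{24k}.$$

**An approximate detector.** Consider Hamiltonian simple graphs $J$ with $k$ vertices and $3k$ edges. Adding $2k$ chords to a fixed cycle shows that the number of isomorphism types is at least

$$\binom{k(k-3)/2}{2k}\Big/k!\ \ge\ (k/20)^k=\omega^{-13}>4\omega^{-12}.$$

The *cone* over $J$ adds an apex adjacent to all of $J$. It has $4k$ edges, each lying in a triangle. Let $S_J(x)$ be the sum, over copies of this cone with apex $x$, of the product of the edge weights. Let $\tau(x)$ be the corresponding sum over triangles through $x$. These are statistics.

Call a vertex $v$ of $P$ *heavy* if $d_v\ge\omega^{12}/2$. There are at most $4\omega^{-12}$ heavy vertices. Hence some combination $g_0=\sum_Ja_JS_J$ vanishes at all of them, and we can normalize so that $\max_J|a_J|=a_{J^*}=1$. Define

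$$\psi=g_0^2\,\tau^k,\qquad g=\tau\,(\delta-\psi).$$

Add a disjoint copy of the cone over $J^*$, with all weights $\omega$. Call its apex $y_0$ and the set of its other vertices $\Gamma$. Join each regular vertex $v$ of $P$ to $y_0$ with a weight

$$\xi_v\in[0,\ \omega^{12k}d_v/2],$$

where $d_v$ is the degree in $P$. Call the result $B_\xi$. We have $\sum_v\xi_v\le\omega^{12k}$ and $|B_\xi|\le3/2$.

At mass at most $3/2$, the sum of the products of weights over all $j$-element edge sets is at most $(3/2)^j/j!$. It follows that $|g_0|\le1$ and $\tau\le1$. It also follows that $g_0$ changes by at most the total change in the weights. Finally, $\tau(x)$ is at most the squared degree of $x$.

Thus in $B_\xi$ a heavy vertex has $|g_0|\le\omega^{12k}$, and every other vertex of $P$ has $\tau\le\omega^{24}$. In both cases $\psi\le\delta$, so

$$0\le g(v)\le\delta\qquad\text{for all vertices $v$ of }P.\tag{1}$$

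When $\xi=0$, we have $g_0(y_0)=\omega^{4k}$. So for every $\xi$ we have $g_0(y_0)\ge\omega^{4k}/2$. Also $\tau(y_0)\ge3k\omega^3$. Therefore

$$-g(y_0)\ge\omega^3\big(\omega^{11k}/4-\delta\big)\ge\omega^{11k+3}/5.\tag{2}$$

**An exact detector.** With $g$ evaluated in $B_\xi$, define

$$T(\xi)_v=\frac{\sum_{u\in V(P)}q_{vu}\,g(u)}{-g(y_0)}.$$

By (1) and (2),

$$0\le T(\xi)_v\le5\omega^{13k-3}d_v\le\omega^{12k}d_v/2.$$

The permitted $\xi$ form a compact convex subset of the space of summable sequences. The map $T$ is continuous, because $g(u)$ is Lipschitz in $\xi$ uniformly in $u$ and (2) bounds the denominator away from zero. Schauder's theorem gives a fixed point $\xi$. In $B=B_\xi$,

$$\sum_uq_{vu}\,g(u)=0\qquad\text{for all vertices $v$ of }P.\tag{3}$$

Let $\tau_0$ be the value of $\tau(y_0)$ in $B$, and set

$$\rho(x)=\tau(x)\big(\tau(x)-\tau_0\big)\sum_uq_{xu}\,g(u).$$

An attachment leaves $\tau$ and $g_0$ unchanged at old vertices, since every edge they count lies in a triangle. At new vertices $\tau=g=0$. So after any attachment, $\rho$ vanishes at the new vertices, at $y_0$, and, by (3), on $P$.

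Choose $r\in\Gamma$ with at most six neighbors in $J^*$. Then $0<\tau(r)\le21\omega^3<\tau_0$. Since $g\le\delta$ everywhere, (2) gives

$$\sum_uq_{ru}g(u)\le\omega\big(g(y_0)+6\delta\big)<0.$$

Hence $\rho(r)\ne0$, and $B$ has a beacon of size $11k+10$.

With $\eta$ small, Proposition B.1 gives a $K(11k+10)$-determined $5k\omega$-extension of $P$. Take the largest $k$ with $K(11k+10)\le N$. Then $5k\omega\le N^{-c_1N}$ for a suitable $c_1>0$ and all large $N$. ∎

### C.2 Proof of Theorem 3.1(b)

Put $M=N+1$. Let $\mathcal H$ be the set of isomorphism types of connected loopless multigraphs with between 1 and $M$ edges. Let $P$ be the disjoint union of all connected simple graphs with between 1 and $M$ edges, each taken with every weighting by $\{1,\dots,M\}$. Both $|\mathcal H|$ and $|P|$ are at most $M^{O(M)}$. Write $\partial_e$ for differentiation with respect to the weight of an edge $e$ of $P$.

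**The gradient at $P$.** Let $F=\sum_{H\in\mathcal H}a_HI(H,\cdot)$ with $\max_H|a_H|=1$. We claim that

$$|\partial_eF(P)|\ge16^{-M}\quad\text{for some }e.\tag{4}$$

Choose $H$ with $|a_H|=1$, and let $S$ be its underlying simple graph. Evaluated on $S$ with variable weights $x$, the function $F$ is a polynomial of total degree at most $M$. The monomial recording the multiplicities of $H$ has a coefficient of absolute value at least one, because no other member of $\mathcal H$ contributes to it. So a partial derivative $R$ of this polynomial has total degree less than $M$ and a coefficient of absolute value at least one.

Newton's formula, with forward differences $\Delta^j$, reads

$$R(x)=\sum_{|j|<M}\Delta^jR(1,\dots,1)\prod_e\binom{x_e-1}{j_e}.$$

There are at most $4^M$ summands. Each difference is at most $2^M$ times the maximum of $|R|$ on $\{1,\dots,M\}^{E(S)}$. The absolute values of the coefficients of each product sum to $\prod_e(j_e+1)\le2^M$. So the maximum of $|R|$ on this grid is at least $16^{-M}$. Every grid point occurs as a component of $P$, and every member of $\mathcal H$ is connected. This proves (4).

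**The gradient at an extension.** Let $P'$ extend $P$ by total weight $\theta\le1$. Its degrees are at most $M^2+1$. The difference $\partial_eI(H,P')-\partial_eI(H,P)$ sums over placements that put a marked edge of $H$ on $e$ and some other edge on an added edge.

There are at most $2M^2$ ways to choose these two edges and orient the marked one. Starting from the marked edge, place the remaining edges in a connected order. The edge chosen to be an added edge contributes at most $\theta$, and each other edge contributes at most $M^2+1$. Therefore

$$|\partial_eF(P')-\partial_eF(P)|\le2M^2(M^2+1)^M|\mathcal H|\,\theta.$$

If $\theta\le N^{-c_2N}|P|$ with $c_2$ large, then $\theta\le1$ and this bound is less than $16^{-M}$. By (4), the gradients of the functions $I(H,\cdot)$, $H\in\mathcal H$, are then linearly independent at $P'$.

By the implicit function theorem, we can perturb the positive weights on the edges of $P$ so as to change $I(H,\cdot)$ for one $H\in\mathcal H$ with $N+1$ edges, while fixing all the others. The mass is fixed, because it is half the value of $I$ at a single edge. By Section A.1, the law of $G_N$ is unchanged and the law of $G_{N+1}$ is not. ∎

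### C.3 Proof of Corollary 3.2

Let $q_{\mathrm{dust}}$ be the total weight of the edges meeting dust. Since $1-(1-p)^n\asymp\min(1,np)$,

$$v_n\asymp\sum_x\min(1,nd_x)+nq_{\mathrm{dust}},\qquad e_n\asymp\sum_{\{x,y\}}\min(1,nq_{xy})+nq_{\mathrm{dust}}.$$

Take $P'$ from Section C.1 with $N=N_1$. The cone and the attachment add $O(\log n)$ to these expressions. The edges with weights $\xi_v\le d_v$ add $O(v_n(P))$. Since $v_n(P)\le2e_n(P)$, both orders of growth are preserved.

For the second statement, put $\zeta=2/(2-\gamma)>2$. Let $P$ be the disjoint union, over $j\ge1$, of a clique on $2^j$ vertices with edge weights $2^{-j\zeta}$. Summing geometric series gives $v_n\asymp n^{1/(\zeta-1)}$ and $e_n\asymp n^{2/\zeta}$. Hence $e_n\asymp v_n^{\gamma}$. ∎

## Appendix D: Proofs for Section 4

### D.1 Proof of Theorem 4.1

A *switch* replaces edges $ab,cd$ on four distinct vertices by $ad,cb$. Hakimi's theorem [12] (see also [13]) states that any two loopless multigraphs with the same vertex set and degrees are connected by switches. So for a random $Q$ of mass one, it suffices to show that $\mathbb EI(H,Q)$ is invariant under switches.

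Give the vertices of the sequence independent uniform labels in $[0,1]$, and orient the edges by independent fair coins. The edges become pairs $(X_1,X_2),(X_3,X_4),\dots$, which are i.i.d. given a random measure $\mu$ on $[0,1]^2$.

Equality of labels induces a partition of $\{1,\dots,2n\}$. A partition encoding the multigraph $H$ has probability $2^{-n}\mathbb EI(H,Q)$, and its block sizes are the degrees of $H$. Given the partition, the block labels are independent and uniform.

Let $\nu$ be the restriction of $\mu\otimes\mu$ to quadruples with distinct coordinates. Let $\sigma$ swap the second and fourth coordinates. Suppose $G_4$ has an EVPF. Then $\mathbb E[\nu\otimes\nu]$ is invariant under applying $\sigma$ to either factor, because this preserves block sizes and creates no loop. Thus, for every Borel set $U$,

$$\mathbb E\big(\nu(U)-\nu(\sigma U)\big)^2=0.$$

Using a countable generating algebra, we conclude that $\nu$ is almost surely $\sigma$-invariant. Then $\mathbb E[\nu\otimes\mu^{\otimes(n-2)}]$ is $\sigma$-invariant for every $n\ge2$. This is the required switch invariance.

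Next, for every paintbox,

$$\sum_{a,b,c,d\ \mathrm{distinct}}(q_{ab}q_{cd}-q_{ad}q_{cb})^2=2I(A,Q)-2I(C,Q).\tag{5}$$

Since $\operatorname{aut}(A)=4$ and $\operatorname{aut}(C)=1$, taking expectations gives the inequality. An EVPF gives equality, because $A$ and $C$ have the same degrees. Conversely, equality makes every square in (5) vanish almost surely. Without dust, $I(H,Q)$ is then switch invariant term by term.

Finally, consider multigraphs with at most three edges. The only nonisomorphic pair with equal degrees consists of the three-edge path and the disjoint union of a double edge and an edge. Let $Q$ be the path with weights $1,4,1$. Both members of the pair have $I=8$, so $G_1,G_2,G_3$ have EVPFs. But $I(A,Q)>0=I(C,Q)$, so $G_4$ does not. ∎

### D.2 Proof of Theorem 4.2

The law of $G_N$ is the mean of a bounded, finite-dimensional function of the weights. It is therefore a finite mixture of laws from frequency models with fixed weights. So it suffices to treat a fixed $w$ with infinitely many positive entries.

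Each probability for $G_N$ is a constant times a sum $\sum\prod_vw_{i_v}^{\deg v}$ over distinct indices, divided by $(\sum_{i<j}w_iw_j)^N$. It depends only on the power sums $\sum_iw_i^k$ for $1\le k\le2N$.

Choose $2N$ entries with distinct positive values. The Jacobian of the power sums with respect to these entries is a nonzero multiple of a Vandermonde determinant. By the inverse function theorem, we can delete a sufficiently distant tail of $w$ and restore all $2N$ power sums by slightly adjusting the chosen entries. ∎

### D.3 Proof of Theorem 4.3

Take $|P|=1$. Since $P$ has an EVPF, every square in (5) vanishes on $P$. Form $B$ by adding a disjoint clique $\Gamma$ on four vertices, with five edges of weight $\omega$ and one of weight $2\omega$. Choose $\omega$ so that $7\omega\le\min(\varepsilon,1)/2$. Put

$$\rho(x)=\sum_{y,z,u}q_{xy}q_{xz}q_{xu}q_{yz}q_{yu}q_{zu}\,(q_{xy}q_{zu}-q_{xu}q_{zy})^2.$$

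A nonzero summand requires a clique on four vertices. After any attachment, such a clique lies in $P$ or equals $\Gamma$. The summands from $P$ vanish, while $\rho>0$ on $\Gamma$. Thus $B$ has a beacon of size 10, whatever $P$ and $\varepsilon$ are. Proposition B.1, with $\eta$ small, proves the theorem with $N_0=10K$. ∎
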